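# Detection thresholds of community detection criteria under degree-corrected stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity and the degree-corrected likelihood are the standard criteria for finding communities in networks with unequal degrees, and both are consistent when the communities are strong. We study them when the communities are barely detectable and the average degree diverges, however slowly. For two symmetric communities, we show that both criteria fail on an interval above the information-theoretic threshold as soon as the expected degrees are not all equal. So does every two-group criterion that depends only on block edge counts and favors extreme cuts, and the threshold can be missed by an arbitrarily large factor. We then find the exact threshold of every degree-weighted modularity bisection, for any number of communities. For every finitely supported distribution of the degree parameters, some weighting reaches the Kesten–Stigum threshold. Any such weighting must increase strictly with the degree, which is the opposite of the usual normalizations.

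## 1. Introduction

Many methods for finding communities in a network assign a score to every partition of the nodes and return the partition with the highest score. Examples are graph cuts, the Newman–Girvan modularity [23] and block model likelihoods. Real networks have hubs, so the scores preferred in practice adjust for node degrees. The natural model for studying them is the degree-corrected stochastic block model [20].

Zhao, Levina and Zhu [29, 6], extending Bickel and Chen [5], proved that modularity and the degree-corrected likelihood are consistent under this model, while their uncorrected versions need not be. They observed that the two consistent criteria depend on a partition only through its block edge counts. Later work gave minimax error rates [15] and a threshold for exact recovery by the likelihood [2]. All of these results concern communities strong enough for almost every node to be labeled correctly.

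A more demanding question is how weak the communities can be before a criterion stops seeing them. For two symmetric communities, the best possible answer is the Kesten–Stigum threshold. It was predicted in [13] and established under degree correction in [17, 18]; see also [16]. The algorithms known to reach it are not maximizers of the criteria above.

Less is known about the maximizers. The values of extremal cuts are given by spin glass ground state energies [14, 19], and a nonrigorous cavity calculation [27] predicts a threshold for the minimum cut that depends on the degree distribution. With equal expected degrees, the question corresponds to Toulouse's vertical phase boundary [28] in the Sherrington–Kirkpatrick model with ferromagnetic interaction [11]. The necessary theory for that model was developed recently [21, 9, 26], and we claim no novelty for the equal-degree case. To our knowledge, the threshold of modularity maximization has not been determined for any nonconstant degree parameter, and it was not known whether the degree-corrected likelihood is optimal.

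In this paper we show that the degree correction which restores consistency is not enough for detection. Whenever the degree parameters vary, modularity, the likelihood and all related criteria miss the threshold. The defect can be repaired by giving more weight to high-degree nodes, and we characterize the weights that repair it completely.

Section 2 defines the model and the criteria, and Section 3 states their thresholds. Section 4 gives the general theorem behind these results. Section 5 works out an example in which the loss is arbitrarily large, and Section 6 concludes. The proofs are in the Appendix.

## 2. Network model and community detection criteria

Let $A$ be the symmetric adjacency matrix of a network on $n$ nodes, with self-loops allowed. Write $d=A\mathbf 1$ for the degrees, $L=\sum_i d_i$ and $\bar d=L/n$. We use the following version of the model in [29].

1. The community labels $c_i\in\{1,\dots,K\}$ are i.i.d. with probabilities $\pi_a>0$.
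2. The degree parameters $\theta_i$ are i.i.d. and independent of the labels. They take values $0<x_1<\dots<x_M$ with probabilities $p_u>0$, and $\mathbb E\theta=1$. We put $\Pi_{au}=\pi_ap_u$.
3. Given these variables, the $A_{ij}$, $i\le j$, are independent Bernoulli variables with
$$
\mathbb E[A_{ij}\mid c,\theta]=\frac{\lambda_n}{n}\,\theta_i\theta_j\Big(1+\frac{s\,S_{c_ic_j}}{\sqrt{\lambda_n}}\Big),\qquad \lambda_n\to\infty,\quad \lambda_n=o(n).\tag{2.1}
$$

Here $s>0$ is the signal strength and $S_{aa'}=\sum_{k<K}\mu_k\varphi_k(a)\varphi_k(a')$. The $\varphi_k$ are orthonormal with mean zero under $\pi$, and $\mu_1=1\ge|\mu_k|$. All parameters except $\lambda_n$ are fixed. The *symmetric model* has two equally likely communities, labeled $\pm1$, and $S_{aa'}=aa'$.

We consider divisions into two groups, $e\in\{\pm1\}^n$. Let $O_{kl}(e)=\sum_{ij}A_{ij}I(e_i=k,e_j=l)$ and $O_k=\sum_lO_{kl}$. Thus $O_{+-}$ is the size of the cut, and $O_+,O_-$ are the volumes of the groups. The two degree-corrected criteria are
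$$
Q_{\rm NGM}(e)=\sum_k\Big(O_{kk}-\frac{O_k^2}{L}\Big),\qquad Q_{\rm DCBM}(e)=\sum_{kl}O_{kl}\log\frac{O_{kl}}{O_kO_l}.
$$

Call a partition *extremal* if its cut is the smallest or the largest among all partitions with the same volumes. For fixed volumes, $Q_{\rm NGM}$ is strictly decreasing in $O_{+-}$ and $Q_{\rm DCBM}$ is strictly convex, so their maximizers are extremal. The same holds for the optimizers of normalized cut and conductance, and for the maximizers of any function of $O$ that is strictly quasi-convex in the cut.

We also consider *weighted modularities*. Let $B=A-dd^T/L$. For a bounded, continuous, positive function $w$, define
$$
Q_w(e)=\sum_{ij}w(d_i/\bar d)\,w(d_j/\bar d)\,B_{ij}\,I(e_i=e_j).
$$
The choice $w\equiv1$ gives $Q_{\rm NGM}$.

For a vector $y$, let $m_{au}(y)$ be the average of $y_i$ over the nodes with $c_i=a$ and $\theta_i=x_u$. The dependence of a partition on the communities is measured by
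$$
D(e)=\max_{a,a',u}|m_{au}(e)-m_{a'u}(e)|.
$$
An estimator $\hat e$ *detects* the communities if $\mathbb P(D(\hat e)>\varepsilon)\to1$ for some $\varepsilon>0$. It *fails* if $D(\hat e)\to0$ in probability, in which case it is asymptotically no better than a random guess. Statements about a criterion apply to all of its maximizers.

## 3. Detection thresholds of community detection criteria

The Kesten–Stigum threshold of (2.1) is
$$
s_*=(\mathbb E\theta^2)^{-1/2}.
$$
Variation in the degrees therefore makes the problem easier. The following benchmark is known in neighboring regimes [18, 16], and we include a short proof.

**Proposition 3.1.** *In the symmetric model with $s<s_*$, every estimator fails, even if $\theta$ is known.*

Our first result shows that none of the usual degree-corrected criteria reaches this benchmark.

**Theorem 3.1.** *In the symmetric model, suppose $\theta$ is not constant. There is $s_1>s_*$, depending only on the law of $\theta$, such that for every $s<s_1$,*
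$$
\max\{D(e): e\text{ is extremal}\}\to0\quad\text{in probability.}
$$
*In particular, Newman–Girvan modularity, the degree-corrected likelihood and normalized cut all fail for $s_*<s<s_1$.*

The likelihood here is derived from the correct model, up to the usual Poisson approximation, so misspecification is not the cause. Changing the penalty on unequal volumes does not help either, since the theorem covers all volumes at once. We show in Section 5 that $s_1/s_*$ can be arbitrarily large.

For weighted modularities we can locate the transition exactly, in the general model.

**Theorem 3.2.** *For every weight function $w$ there is a number $s_w\ge s_*$, given by (4.6) below, such that $Q_w$ fails for $s<s_w$ and detects the communities for $s>s_w$. This number depends on $w$ and the law of $\theta$, but not on $K$, $\pi$, $S$ or $\lambda_n$. In the symmetric model with $s>s_w$, there is $\varepsilon>0$ such that $\mathbb P(|n^{-1}\sum_ic_i\hat e_i|>\varepsilon)\to1$.*

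**Theorem 3.3.** *For every law of $\theta$ as in Section 2, there is a weight function with $s_w=s_*$. Every such function satisfies*
$$
1<\frac{w(x_{u'})}{w(x_u)}\le\sqrt{\frac{x_{u'}}{x_u}}\qquad\text{for all }u<u'.\tag{3.1}
$$
*In particular, Newman–Girvan modularity has threshold $s_*$ if and only if $\theta$ is constant.*

Thus a suitably weighted modularity reaches the information-theoretic threshold in the symmetric model, and the same weights reach the Kesten–Stigum threshold for any number of communities. Spectral methods commonly normalize $B$ by a negative power of the degrees [1]. By (3.1), every such normalization is strictly suboptimal for maximization over partitions when $\theta$ is not constant.

## 4. A general theorem on criteria at the detection threshold

Consistency theory replaces a criterion by its population version. Under (2.1), the noise is as large as the signal and must be kept. Define
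$$
W=\frac{A-\mathbb E[A\mid c,\theta]}{\sqrt{\lambda_n}},\qquad H(y)=\frac{y^TWy}{2n},\qquad \mathcal H(y)=\frac{y^TBy}{2n\sqrt{\lambda_n}},
$$
$$
m(y)=\frac{\sum_i\theta_iy_i}{\sum_i\theta_i},\qquad \bar y=y-m(y)\mathbf 1,\qquad r_k(y)=\sum_{au}\Pi_{au}x_u\varphi_k(a)m_{au}(y).
$$
Put $w_u=w(x_u)$ and $v_u=x_uw_u^2$, and rescale $w$ so that $\sum_up_uv_u=1$. Let $y(e)$ have coordinates $w(\theta_i)e_i$.

**Proposition 4.1.** *Uniformly over $y$ with bounded coordinates,*
$$
\mathcal H(y)=H(\bar y)+\frac s2\sum_k\mu_kr_k(y)^2+o_P(1).\tag{4.1}
$$
*Up to a term not depending on $e$, $Q_w(e)/(n\sqrt{\lambda_n})=\mathcal H(y(e))+o_P(1)$ uniformly in $e$.*

The second term in (4.1) is the population version. The first is described by a zero-temperature Parisi functional [3]. Let $\mathcal U$ be the set of nondecreasing right-continuous functions $\gamma:[0,1)\to[0,\infty)$. For $v>0$, let $\Phi=\Phi_{v,\gamma}(t,z)$ solve
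$$
\partial_t\Phi+\frac v2\big[\Phi''+\gamma(t)(\Phi'^2-1)\big]=0,\qquad \Phi(1,z)=|z|,\tag{4.2}
$$
where primes denote derivatives in $z$. For unbounded $\gamma$, take the limit over its truncations. For an array $b=(b_{au})$, write $\langle b,e\rangle=\sum_{au}\Pi_{au}b_{au}m_{au}(e)$ and
$$
\mathcal P(\gamma,t_0,b)=\sum_{au}\Pi_{au}\Phi_{v_u,\gamma}(t_0,b_{au})+\frac12\int_{t_0}^1(1-t)\gamma(t)\,dt.
$$
Finally, set
$$
\mathcal G(b)=\min_{\gamma\in\mathcal U}\mathcal P(\gamma,0,b),\qquad \mathcal G_m(b)=\min_{\gamma\in\mathcal U,\,h\in\mathbb R}\{\mathcal P(\gamma,m^2,b+hx)-hm\}.\tag{4.3}
$$
The second definition is used only for $v_u=x_u$ and $|m|<1$, and $(b+hx)_{au}=b_{au}+hx_u$.

**Theorem 4.1.** *The following hold in probability, uniformly over compact sets of $b$ and of $m\in(-1,1)$.*

*(a) $\max_e\{H(y(e))+\langle b,e\rangle\}\to\mathcal G(b)$.*

*(b) $\max_e\{H(\bar y(e))+\langle b,e\rangle\}\le\mathcal G(b)+o(1)$.*

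*(c) For either sign, $\max\{\pm H(\bar e)+\langle b,e\rangle:|m(e)-m|\le n^{-1/2}\}\to\mathcal G_m(b)$.*

*(d) For fixed $b$, suppose partitions $e^n$ attain the right-hand side of (a), (b) or (c) up to $o(1)$, where in (c) we require only $m(e^n)\to m$. Then $m_{au}(e^n)\to\Phi'_{v_u,\gamma}(t_0,b_{au}+hx_u)$ for any corresponding minimizer in (4.3). Here $t_0=h=0$ in (a) and (b), and $t_0=m^2$ in (c).*

By (d), the response of the labels in degree class $u$ to a weak signal is measured by
$$
\chi_u=\Phi''_{v_u,\gamma}(0,0),\qquad\text{where }\gamma\text{ minimizes }\mathcal P(\cdot,0,0).
$$

**Theorem 4.2.** *The numbers $\chi_u$ are positive, do not depend on the choice of minimizer, and are continuous in $v$. Every minimizer has $\gamma(0)=0$. Moreover,*
$$
\sum_up_u(v_u\chi_u)^2=1,\tag{4.4}
$$
$$
\sqrt{v_u/v_{u'}}\le\chi_{u'}/\chi_u<1\quad\text{whenever }v_u<v_{u'}.\tag{4.5}
$$

The threshold in Theorem 3.2 is
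$$
s_w=\Big(\sum_up_u\,x_u\,v_u\chi_u\Big)^{-1}.\tag{4.6}
$$
By (4.4), the efficiency $s_*/s_w$ is the cosine of the angle in $L^2(p)$ between $(x_u)$ and $(v_u\chi_u)$. For Newman–Girvan modularity $v_u=x_u$, so full efficiency would require all nodes to respond equally. By (4.5), hubs respond less: their labels are held in place by the noise in their many edges. Increasing weights compensate for this.

## 5. Example: A network with a few hubs

Fix $T>0$. Let $\theta=N$ with probability $T/N^2$, and otherwise let $\theta$ take the value that makes its mean one. For large $N$ the hubs hold only a fraction $T/N$ of the volume, yet $\mathbb E\theta^2\to1+T$.

**Theorem 5.1.** *In the symmetric model with these degree parameters, $s_1$ in Theorem 3.1 can be chosen so that $\liminf_{N\to\infty}s_1\ge1$, whereas $s_*\to(1+T)^{-1/2}$.*

Deleting the hubs would leave a network whose threshold tends to one. So modularity and the degree-corrected likelihood gain nothing from the hubs in this limit, although the hubs lower the true threshold by the factor $\sqrt{1+T}$. The weighted modularity of Theorem 3.3 gains this whole factor.

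## 6. Summary and discussion

Measuring groups by volume is enough to make a criterion consistent under the degree-corrected model. We have shown that it is not enough to reach the detection threshold, and that the loss has no universal bound. A modularity with increasing degree weights removes the loss.

Our results concern global maximizers over two groups, diverging average degree and finitely many degree parameters. They do not address computation. We have not shown that the optimal weights are unique, and for the likelihood we have only a lower bound on the threshold. Its exact threshold, and the thresholds of criteria that fit three or more groups at once, are not determined here.

## Appendix

We condition on $(c,\theta)$, write $\lambda=\lambda_n$, and let $C$ denote constants. To deduce a statement in probability from earlier ones, we pass to a subsequence along which they hold almost surely and fix a realization. We then pass to further subsequences along which bounded quantities converge.

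**Lemma A.1.** *With probability tending to one, for all $y,y'\in\mathbb R^n$,*
$$
|y^TWy'|\le Cn\|y\|_\infty\|y'\|_\infty\big(\sqrt{|\operatorname{supp}y'|/n}+\lambda^{-1/2}\big).
$$
*Consequently, for vectors with bounded coordinates and $\delta=\|y-y'\|_1/n$, we have $|H(y)-H(y')|\le C(\delta^{1/3}+\lambda^{-1/2})$.*

*Proof.* It suffices to take $y\in\{\pm1\}^n$ and $y'\in\{0,\pm1\}^n$. Then $y^TWy'$ is a sum of independent centered terms bounded by $2/\sqrt\lambda$, with total variance at most $C|\operatorname{supp}y'|$. Apply Bernstein's inequality and a union bound over the $6^n$ pairs. For the last claim, split the coordinates of $y-y'$ at the level $\delta^{1/3}$. ∎

**Proof of Proposition 4.1.** Since $B\mathbf 1=0$, we have $y^TBy=\bar y^TA\bar y-(d^T\bar y)^2/L$. Because $\theta^T\bar y=0$, the leading term of (2.1) contributes nothing to either part. Thus $\bar y^TA\bar y/(2n\sqrt\lambda)$ equals the right-hand side of (4.1). Lemma A.1 gives $d^T\bar y=O(n\sqrt\lambda)$, so the second part is $O(n)$ and is negligible.

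Up to a constant, $Q_w(e)=\frac12\hat y^TB\hat y$ with $\hat y_i=w(d_i/\bar d)e_i$. Chebyshev's inequality gives $\|\hat y-y(e)\|_1=o_P(n)$ uniformly in $e$. Now use (4.1) and Lemma A.1. ∎

We next collect properties of (4.2). Part (i) is essentially standard; see [12, 24].

**Lemma A.2.** *Let $t<t'<1$.*

*(i) $\Phi_{v,\gamma}(t,\cdot)$ is even and smooth, with*
$$
|z|\le\Phi\le|z|+\sqrt{v(1-t)},\qquad|\Phi'|\le1,\qquad\Phi''>0,\qquad\Phi'''\le0\ \text{ for }z\ge0,
$$
$$
|\partial_z^{k+1}\Phi(t,z)|\le C_k\big(\gamma(t')+(v(t'-t))^{-1/2}\big)^k,\tag{A.1}
$$
*where the $C_k$ are absolute constants. The function $\Phi$ is convex in $\gamma$. It and its $z$-derivatives are jointly continuous in $(v,t,z)$ and in $\gamma$ under almost everywhere convergence.*

*(ii) For fixed $\gamma$ and $z>0$, $\Phi'_{v,\gamma}(t,\sqrt v\,z)$ is nondecreasing in $v$. Hence $\Phi'_{v,\gamma}(t,vz)$ is strictly increasing in $v$.*

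*(iii) For fixed $\gamma$, $\Phi''_{v,\gamma}(0,0)$ is strictly decreasing in $v$.*

*Proof.* (i) For bounded $\gamma$, smoothness and convexity in $z$ and $\gamma$ are Proposition 2 and Lemma 1 of [12], whose solution differs from ours by $\frac v2\int_t^1\gamma$. The maximum principle gives $|\Phi'|\le1$. Comparison with $\pm z$ and with the heat equation gives the bounds on $\Phi$. For $t\le T<1$ it follows that
$$
|\Phi_{v,\gamma}-\Phi_{v,\tilde\gamma}|(t,z)\le\frac v2\int_t^T|\gamma-\tilde\gamma|+\sqrt{v(1-T)}.
$$
So $\Phi$ extends continuously to $\mathcal U$. Continuity in $v$ follows from $\Phi_{v,\gamma}(t,z)=\sqrt v\,\Phi_{1,\sqrt v\gamma}(t,z/\sqrt v)$.

The slope $U=\Phi'$ solves $\partial_tU+\frac v2U''+v\gamma UU'=0$. Let $J$ be the quantity raised to the power $k$ in (A.1). Rescaling space by $J$ and time by $vJ^2$ gives this equation with $v=1$, $\gamma\le1$ and $|U|\le1$, on a time interval of length at least one. The usual smoothing estimates from Duhamel's formula give (A.1). Continuity of the derivatives follows by interpolation.

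The function $V=\Phi'''$ vanishes at $z=0$ and solves
$$
\partial_tV+\tfrac v2V''+v\gamma\Phi'V'+3v\gamma\Phi''V=0.
$$
For bounded $\gamma$ and terminal value $\beta^{-1}\log\cosh\beta z$, the maximum principle gives $V\le0$ on $z\ge0$, and this passes to the limit. The strong maximum principle applied to $\Phi''\ge0$ gives $\Phi''>0$.

(ii) Suppose $U_1,U_2$ are slopes for $v=1$ with coefficients $\gamma_1\ge\gamma_2$. On $z>0$, their difference $\delta=U_1-U_2$ satisfies
$$
\partial_t\delta+\tfrac12\delta''+\gamma_1U_1\delta'+\gamma_1U_2'\delta=-(\gamma_1-\gamma_2)U_2U_2'\le0,\qquad\delta(t,0)=0.\tag{A.2}
$$
So $\delta\ge0$ propagates backward in time, first for bounded coefficients and then in the limit. Since $\Phi'_{v,\gamma}(t,\sqrt vz)=\Phi'_{1,\sqrt v\gamma}(t,z)$, this proves (ii).

(iii) For $v<v'$, take $U_1(t,z)=\Phi'_{v,\gamma}(t/v,z)$ and $U_2(t,z)=\Phi'_{v',\gamma}(t/v',z)$ on $0\le t\le v$. Their coefficients satisfy $\gamma(t/v)\ge\gamma(t/v')$. At time $v$ we have $U_1=1\ge U_2$ on $z>0$, strictly near zero. By (A.2), the strong maximum principle and Hopf's lemma, $\delta'(0,0)>0$. ∎

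For given $(\gamma,t_0,b)$, let $X^{au}$ solve
$$
dX_t=v_u\gamma(t)\Phi'_{v_u,\gamma}(t,X_t)\,dt+\sqrt{v_u}\,d\mathsf B_t,\qquad X_{t_0}=b_{au},
$$
where $\mathsf B$ is a Brownian motion. Evaluating derivatives of $\Phi_{v_u,\gamma}$ at $(t,X_t^{au})$, define $\Gamma(t)=\sum\Pi_{au}v_u\mathbb E\Phi'^2$. Itô's formula gives
$$
\Gamma'=\sum\Pi_{au}v_u^2\,\mathbb E\Phi''^2,\qquad\Gamma''=\sum\Pi_{au}v_u^3\,\mathbb E[\Phi'''^2-2\gamma\Phi''^3]\quad\text{a.e.}\tag{A.3}
$$
We set $\gamma=0$ before $t_0$, so $d\gamma$ has an atom at $t_0$ when $\gamma(t_0)>0$.

**Lemma A.3.** *The minima in (4.3) are attained. If $(v,m,b)$ converge, with $v_u>0$ and $|m|<1$ in the limit, then minimizers converge along a subsequence to a minimizer. If $\gamma$ minimizes $\mathcal P(\cdot,t_0,b)$, then*
$$
G(t):=\int_t^1(\Gamma(t')-t')\,dt'\ge0\quad\text{on }[t_0,1),
$$
*with equality on the support of $d\gamma$. In particular, $\Gamma(t)=t$ at support points in $(t_0,1)$.*

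*Proof.* Since $\Phi\ge|z|$, a bound on the functional bounds $|h|(1-|m|)$ and $\gamma(t)(1-t)^2$. The first two claims follow from Helly's theorem, Lemma A.2 and Fatou's lemma.

For a bounded admissible direction $\eta$, the derivative of $\mathcal P$ is $\frac12\int\eta(t)(\Gamma(t)-t)\,dt$. For bounded $\gamma$ this is the Feynman–Kac formula for the linearization of (4.2). Its integrated form extends to all $\gamma$ by Lemma A.2 and bounded convergence. The direction $\eta=I_{[t,1)}$ gives $G(t)\ge0$. The direction $\eta=-\min(\gamma,\gamma(T))$ gives $\int_{[t_0,T]}G\,d\gamma\le0$. ∎

**Proof of Theorem 4.1.** The proof has three steps.

*Step 1: Gaussian comparison.* Let $Z$ be symmetric with independent centered Gaussian entries of variance $(1+I(i=j))\theta_i\theta_j/n$. Each maximum in the theorem is within $\beta^{-1}\log2$ of the smooth version $(\beta n)^{-1}\log\sum_e\exp(\beta n\,\cdot)$. The second and third derivatives of this version in an entry of $W$ are $O(\beta/n)$ and $O(\beta^2/n)$.

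Off the diagonal, the variances of $W$ and $Z$ differ by $o(1/n)$, and their third absolute moments are $O(1/(n\sqrt\lambda))$. The diagonals are negligible. Replacing entries one at a time, and then letting $\beta\to\infty$, shows that the expected maxima for $\pm W$ and $Z$ differ by $o(1)$. Their variances are $O(1/n)$ by the Efron–Stein inequality. Lemma A.1 gives asymptotic equicontinuity in $(m,b)$ and in the width of the window in (c). It is therefore enough to find the expected maxima for $W=Z$ and fixed $(m,b)$.

Since $\theta^T\bar y=0$, the whole process $\bar y^TZ\bar y$ is uncorrelated with $Z\mathbf 1$, and hence independent of it. The difference $H(y)-H(\bar y)$ is linear in $Z\mathbf 1$. By Jensen's inequality, (b) follows from (a).

*Step 2: the Parisi formula.* We use the formula for convex multi-species models, in the form of [10, Theorem 1.1 and Lemma 3.1]; see [25, 8] for its proof. The case we need is as follows.

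Let $\sigma_i\in\{1-m,-1-m\}$, let $v_i,z_i$ be the values of $v_u,z_{au}$ for the class of node $i$, and put $R(\sigma,\sigma')=n^{-1}\sum v_i\sigma_i\sigma_i'$. If $Y$ is a centered Gaussian process with covariance $nR^2/2$, then
$$
\frac1{\beta n}\mathbb E\log\sum_\sigma e^{\beta Y(\sigma)+\beta\sum z_i\sigma_i-\beta^2nR(\sigma,\sigma)^2/4}\to\inf_\gamma\Big\{\sum\Pi_{au}\Psi_u(0,z_{au})+\frac12\int_0^\infty t(\beta-\gamma)\,dt\Big\}.
$$
The infimum is over nondecreasing $\gamma:[0,\infty)\to[0,\beta]$ that equal $\beta$ eventually. The function $\Psi_u$ solves $\partial_t\Psi+\frac{v_u}2(\Psi''+\gamma\Psi'^2)=0$, and equals $\beta^{-1}\log\sum_\sigma e^{\beta z\sigma-\beta^2v_ut\sigma^2/2}$ for large $t$.

Let $\Phi_u^\beta$ solve the equation in (4.2) on $[0,\infty)$ and equal $\beta^{-1}\log2\cosh\beta z$ wherever $\gamma=\beta$. Put $R_0=1-m^2$ and $\Lambda(t)=\beta t+\int_t^\infty(\beta-\gamma)$. Using $\sigma^2=R_0-2m\sigma$ and $\Lambda'=\gamma$, substitution shows that
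$$
\Psi_u(t,z)=\Phi_u^\beta(t,z+v_um\Lambda)-m(z+v_um\Lambda)-\tfrac12v_uR_0\Lambda.
$$
Take $z_{au}=b_{au}+hv_u$, and add the constant $m\sum\Pi_{au}b_{au}+\beta R_0^2/4$ to the limit above. With $h'=h+m\Lambda(0)$, the result is
$$
F(h)=\inf_\gamma\Big\{\sum\Pi_{au}\Phi_u^\beta(0,b_{au}+h'v_u)-h'm+\frac12\int_0^{R_0}(R_0-t)\gamma+\frac12\int_{R_0}^\infty(t-R_0)(\beta-\gamma)\Big\}.
$$
For fixed $h'$, raising $\gamma$ to $\beta$ on $[R_0,\infty)$ can only decrease this expression. For $m=h=0$, the self-overlap $R(\sigma,\sigma)$ is constant, and letting $\beta\to\infty$ proves (a).

For (c), take $v_u=x_u$. The function $F$ is convex and tends to infinity with $|h|$. It is also an infimum of functions with uniformly bounded second derivatives, so it is differentiable. At its minimizer $h$, the partitions with $|m(e)-m|>\varepsilon$ have limiting free energy at most $\max_\pm F(h\pm\delta)-\delta\varepsilon$. This is less than $F(h)$ for small $\delta$.

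By Gaussian concentration, the remaining partitions therefore have free energy $F(h)$. On them, the term involving $h$ and the difference $R(\sigma,\sigma)-R_0$ are $O(\varepsilon)$. Let $\varepsilon\to0$ and then $\beta\to\infty$. Minimizing over $h$ is the same as minimizing over $h'$, so a shift of time by $m^2$ gives (c).

*Step 3: near-maximizers.* Apply the upper bound in (a), (b) or (c) to $e^n$ with $b$ replaced by any $b'$. This shows that every limit point of $(\Pi_{au}m_{au}(e^n))$ is a subgradient of $\mathcal G$, or of $\mathcal G_m$, at $b$. Freezing the minimizer in (4.3) gives a smooth function of $b'$ that touches from above at $b$. The subgradient must equal its gradient, which proves (d). ∎

Theorem 4.2 requires us to exclude a gap after zero in the support of $d\gamma$. For a single class, this is known from [21, 9]. Pei [26] obtained it, at positive temperature, from convexity of $\Gamma(t)/t$ on the gap, using a polynomial inequality checked by computer. Convexity suits our problem because it survives summation over classes. We give a proof of the underlying inequality that can be checked by hand.

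**Lemma A.4.** *Let $f$ be odd, smooth and bounded, with bounded derivatives, $f'>0$, and $f''\le0$ on $(0,\infty)$. Under the density proportional to $\exp(-z^2/2+\int_0^zf)$,*
$$
\mathbb E[f''^2-2f'^3-2f'^2+2f^2]\ge0.
$$

*Proof.* For $z>0$, put $k=f/z$, $\alpha=1-zf'/f\in[0,1]$ and $\rho=-zf''/k$. Then
$$
f'=(1-\alpha)k,\qquad zk'=-\alpha k,\qquad z\alpha'=\rho-\alpha(1-\alpha).
$$
Let $\Omega=3\alpha^2-\frac13\alpha^3-\frac23\alpha^4$, write $\dot\Omega=d\Omega/d\alpha$, and set
$$
g=2zk^2+2zk^3-k^2\Omega/z.
$$
This function is bounded and vanishes at zero, so $\mathbb E[g'+(f-z)g;\,z>0]=0$. Differentiation gives
$$
f''^2-2f'^3-2f'^2+2f^2+g'+(f-z)g=\frac{k^2}{z^2}\Big[\Big(\rho-\frac{\dot\Omega}2\Big)^2+2\Big(zf-\frac{A_1}4\Big)^2+A_0-\frac{A_1^2}8\Big]+k^2(\Omega-2\alpha^2),
$$
where
$$
A_0=(1+2\alpha)\Omega+\alpha(1-\alpha)\dot\Omega-\tfrac14\dot\Omega^2=\tfrac53\alpha^3+\tfrac{19}4\alpha^4-\tfrac{16}9\alpha^6,
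$$
$$
A_1=\Omega+6\alpha^2-2\alpha^3=\tfrac13\alpha^2(27-7\alpha-2\alpha^2).
$$
We have $\Omega-2\alpha^2=\frac13\alpha^2(1-\alpha)(3+2\alpha)\ge0$. Finally, with $\zeta=1-\alpha$,
$$
\begin{aligned}
72\big(A_0-\tfrac18A_1^2\big)&=\alpha^3\,[120-387\alpha+378\alpha^2-69\alpha^3-28\alpha^4-4\alpha^5]\\
&=\alpha^3\,[(1-3\zeta)^2(8+19\zeta)+(2-\zeta)+5\zeta^2+2\zeta^3+48\zeta^3(1-\zeta)+4\zeta^5]\ge0.
\end{aligned}
$$
Integrate over $z>0$ and use symmetry. ∎

**Proof of Theorem 4.2.** Fix a minimizer $\gamma$. Positivity and (4.5) follow from Lemma A.2. By (A.3),
$$
\Gamma(t)=t\sum p_uv_u^2\chi_u^2-t^2\gamma(0)\sum p_uv_u^3\chi_u^3+o(t^2).\tag{A.4}
$$
Suppose $\gamma$ equals a constant $\gamma_0$ on a maximal interval $[0,q)$ with $q>0$. Then $G(q)=0$ and $\Gamma(q-)=q$. This follows from Lemma A.3 if $q<1$, and from the terminal condition if $q=1$.

If $\gamma_0=0$, then (A.3) makes $\Gamma$ strictly convex on $(0,q)$. Hence $\Gamma(t)<t$ there and $G(0)<0$, a contradiction.

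If $\gamma_0>0$, then for $t<q$ the density of $X_t^{au}$ is proportional to $\exp(\gamma_0\Phi_{v_u,\gamma}(t,z)-z^2/(2v_ut))$. Put $\ell=\sqrt{v_ut}$ and $f_u(z)=\gamma_0\ell\,\Phi'_{v_u,\gamma}(t,\ell z)$. By (A.3) and Lemma A.4,
$$
t^3\Big(\frac{\Gamma}{t}\Big)''=t^2\Gamma''-2t\Gamma'+2\Gamma=\frac1{\gamma_0^2t}\sum_up_u\,\mathbb E[f_u''^2-2f_u'^3-2f_u'^2+2f_u^2]\ge0.
$$
Since $d\gamma$ has an atom at zero, $G(0)=0$. Together with $G\ge0$, this gives $\Gamma'(0)\le1$. The convex function $\Gamma(t)/t$ is thus at most one at both ends of $(0,q)$, and hence throughout. But $\int_0^q(\Gamma-t)\,dt=0$, so $\Gamma(t)=t$ on $(0,q)$. This contradicts (A.4).

Support points therefore accumulate at zero, and $\Gamma(t)=t$ at each of them. Now (A.4) gives (4.4) and $\gamma(0)=0$.

Let $\gamma^0,\gamma^1$ be two minimizers. By convexity, their midpoint $\gamma^{1/2}$ is also one. The function $\frac12(\Phi_{v_u,\gamma^0}+\Phi_{v_u,\gamma^1})-\Phi_{v_u,\gamma^{1/2}}$ at time zero is nonnegative and vanishes at $z=0$. Hence $\chi_u^{1/2}\le\frac12(\chi_u^0+\chi_u^1)$, where superscripts indicate the minimizer. All three vectors satisfy (4.4), so strict convexity of the square forces $\chi^0=\chi^1$. Continuity in $v$ follows from Lemmas A.2 and A.3. ∎

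**Proof of Theorem 3.2.** Let $\kappa=\sum p_ux_u^2w_u^2\chi_u=1/s_w$. The Cauchy–Schwarz inequality and (4.4) give $s_w\ge s_*$.

*Below the threshold.* Use a minimizer for $b=0$ as a trial function. Since $\Phi''$ is largest at zero,
$$
\mathcal G(b)\le\mathcal G(0)+\tfrac12\sum\Pi_{au}\chi_ub_{au}^2.
$$
Put $V(e)=\sum\Pi_{au}m_{au}(e)^2/\chi_u$. Theorem 4.1(b) with $b_{au}=m_{au}(e)/\chi_u$ gives
$$
H(\bar y(e))\le\mathcal G(0)-\tfrac12V(e)+o(1)
$$
uniformly in $e$. By the inequalities of Bessel and Cauchy–Schwarz, $\sum_kr_k(y(e))^2\le\kappa V(e)$. Thus
$$
\mathcal H(y(e))\le\mathcal G(0)-\tfrac12(1-s\kappa)V(e)+o(1).
$$
By Theorem 4.1(d), a maximizer of $H(y(e))$ has all $m_{au}\to0$. It follows that $\max_e\mathcal H(y(e))\ge\mathcal G(0)-o(1)$. If $s\kappa<1$, every maximizer of $Q_w$ therefore has $V\to0$, and fails.

*Above the threshold.* Put $b^\tau_{au}=\tau x_uw_u\varphi_1(a)$, and let $\gamma_\tau$ be a corresponding minimizer. By Lemma A.3 and Theorem 4.2, $\chi_u^\tau:=\Phi''_{v_u,\gamma_\tau}(0,0)\to\chi_u$ as $\tau\to0$. Taylor expansion, with (A.1), gives
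$$
\mathcal G(b^\tau)=\mathcal P(\gamma_\tau,0,0)+\tfrac12\kappa\tau^2+o(\tau^2)\ge\mathcal G(0)+\tfrac12\kappa\tau^2+o(\tau^2).
$$
Let $e^\tau$ attain the maximum in Theorem 4.1(a), and write $y^\tau=y(e^\tau)$. As $n\to\infty$, $m_{au}(e^\tau)\to\chi_u^\tau b_{au}^\tau+O(\tau^3)$. In this limit $r_1=\kappa\tau+o(\tau)$, the other $r_k$ are $o(\tau)$, and $m(y^\tau)=O(\tau^3)$. Lemma A.1 gives $H(\bar y^\tau)=H(y^\tau)+O(\tau^3)$. Hence
$$
\lim_n\mathcal H(y^\tau)=\mathcal G(b^\tau)-\kappa\tau^2+\tfrac12s\kappa^2\tau^2+o(\tau^2)\ge\mathcal G(0)+\tfrac12\kappa(s\kappa-1)\tau^2+o(\tau^2).
$$
If $s\kappa>1$, this exceeds $\mathcal G(0)$ for a small fixed $\tau$. Since $H(\bar y(e))\le\mathcal G(0)+o(1)$ for every $e$, each maximizer of $Q_w$ has $\sum_kr_k^2$ bounded below by a positive constant. As $|r_k|\le CD(e)$, it detects the communities.

*The symmetric model.* Write $r=r_1$. Here $m(y^\tau)\to0$ for every $\tau$, because $\Phi'$ is odd. Since $sr^2/2\ge\tau r-\tau^2/(2s)$,
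$$
\max_e\mathcal H(y(e))\ge\mathcal G(b^\tau)-\tau^2/(2s)-o(1).
$$
Suppose the maximizer $\hat e$ has $r\to\tau/s$. It then attains the bound in Theorem 4.1(b) at $b^\tau$, so $m_{\pm u}(\hat e)\to\pm\Phi'_{v_u,\gamma_\tau}(0,\tau x_uw_u)$. These slopes have the same sign for all $u$. Therefore $|n^{-1}\sum c_i\hat e_i|\ge|r|/\max_u(x_uw_u)-o(1)$. ∎

**Proof of Theorem 3.3.** By (4.4) and (4.6), $s_w=s_*$ if and only if $v_u\chi_u$ is proportional to $x_u$. By (4.5), $v_u\chi_u$ increases strictly with $v_u$. Proportionality thus forces $v_u<v_{u'}$ for $u<u'$, and then
$$
\sqrt{v_{u'}/v_u}\le x_{u'}/x_u<v_{u'}/v_u.
$$
This is (3.1).

The case $M=1$ is immediate. Otherwise, put $\delta_u=\log(x_{u+1}/x_u)$ and parametrize the normalized vector $v$ by $\ell_u=\log(v_{u+1}/v_u)\in[\delta_u,2\delta_u]$. The functions
$$
\log\frac{v_{u+1}\chi_{u+1}}{v_u\chi_u}-\delta_u,\qquad u=1,\dots,M-1,
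$$
are continuous on this box. By (4.5), the $u$th is negative on the face $\ell_u=\delta_u$ and nonnegative on the face $\ell_u=2\delta_u$. The Poincaré–Miranda theorem [22] gives a common zero. Take $w(x_u)=\sqrt{v_u/x_u}$. ∎

We turn to the symmetric model with $v_u=x_u$ and $b^\tau_{\pm u}=\pm\tau x_u$. An extremal partition may be unbalanced, so we need a bound that holds for all $m$.

**Lemma A.5.** *If $\theta$ is not constant, there is $s_1>s_*$ such that*
$$
\mathcal G_m(b^\tau)\le\mathcal G_m(0)+\frac{\tau^2}{2s_1}\qquad\text{for all }|m|<1\text{ and }\tau\in\mathbb R.
$$

*Proof.* By symmetry, take $m,\tau\ge0$. For a minimizer $(\gamma,h)$, write $\Phi_u=\Phi_{x_u,\gamma}$ and $m_{\pm u}=\Phi_u'(m^2,x_u(h\pm\tau))$. Stationarity in $h$ gives
$$
\tfrac12\sum_{u}p_ux_u(m_{+u}+m_{-u})=m.\tag{A.5}
$$
In particular $h\ge0$, with equality only if $m=0$. The convex function $\tau\mapsto\mathcal G_m(b^\tau)$ is touched from above by a smooth one. Its derivative is therefore $\frac12\sum p_ux_u(m_{+u}-m_{-u})=\tau\varrho$, where
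$$
\varrho=\sum_u\varrho_u,\qquad\varrho_u=\frac{p_ux_u^2}2\int_{-1}^1\Phi_u''\big(m^2,x_u(h+\xi\tau)\big)\,d\xi.
$$
We use this definition also at $\tau=0$. Define $1/s_1$ as the supremum of $\varrho$ over $m$, $\tau$ and all minimizers. It suffices to show $1/s_1<1/s_*$.

*Step 1: $\varrho<1/s_*$ at each point.* If $m=\tau=0$, then $h=0$, and the claim follows from (4.4), (4.5) and the Cauchy–Schwarz inequality.

Otherwise the numbers $m_{\pm u}$ are not all equal. For $\tau>0$ this follows from $\Phi''>0$, and for $\tau=0<m$ from Lemma A.2(ii). Jensen's inequality and (A.5) give $\Gamma(m^2)>m^2$. Since $G\ge0$, we must have $G(m^2)>0$. Thus $\gamma$ vanishes on a maximal interval $[m^2,q)$ with $q>m^2$, and $\Gamma(q)=q$. If $q=1$, we read $\Phi'(1,\cdot)$ as the sign function.

Suppose $\tau=0$. By (A.3), $\Gamma$ is convex on this interval, so
$$
\sum p_ux_u^2\,\Phi_u''(m^2,x_uh)^2=\Gamma'(m^2)<1.
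$$
The Cauchy–Schwarz inequality gives $\varrho<1/s_*$.

Suppose $\tau>0$, and put $\Delta=q-m^2$. Draw $u$ with probability $p_ux_u$, a uniform sign $a$ and a standard normal $Z$, independently. Set
$$
X=x_u(h+a\tau)+\sqrt{x_u\Delta}\,Z,\qquad U=\Phi_u'(q,X).
$$
Then $\mathbb E[U\mid a,u]=m_{au}$. Hence $\mathbb EU=m$, $\operatorname{Var}U=\Gamma(q)-m^2=\Delta$ and $\tau\varrho=\mathbb E[a(U-m)]$. With $\nu_u=x_u\tau^2/\Delta$, Bayes' rule and Jensen's inequality give
$$
\mathbb E\big[\mathbb E(a\mid X,u)^2\mid u\big]=1-e^{-\nu_u/2}\,\mathbb E\frac1{\cosh(\sqrt{\nu_u}Z)}\le1-e^{-\nu_u}<\nu_u.
$$
By the Cauchy–Schwarz inequality, $(\tau\varrho)^2<\Delta\sum p_ux_u\nu_u=\tau^2/s_*^2$.

In all three cases, restricting the Cauchy–Schwarz inequality to $u=1$ also gives
$$
\varrho_1\le\sqrt{p_1}\,x_1\le1.\tag{A.6}
$$

*Step 2: very unequal volumes.* Let $\varepsilon=1-m$. We claim that for $\varepsilon\le\varepsilon_0$,
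$$
\varrho\le C\,\mathbb E\theta^2\,\varepsilon^{1/15},\tag{A.7}
$$
where $C$ and $\varepsilon_0$ depend only on a lower bound for $p_1x_1$. By (A.5), $\tau\varrho\le\varepsilon$, so we may assume $\tau\le\sqrt\varepsilon$.

The trial values $\gamma=0$ and $h=\varepsilon^{2/5}$, with a Gaussian tail bound, give $\mathcal G_m(b^\tau)\le2\varepsilon^{7/5}$. At the minimizer, $\Phi\ge|z|$ then implies $\int(1-t)\gamma\le4\varepsilon^{7/5}$. So $\gamma(1-\varepsilon/2)\le C\varepsilon^{-3/5}$, and (A.1) gives $|\Phi_u''''(m^2,\cdot)|\le C\varepsilon^{-9/5}$.

By (A.5), $1-m_{-1}\le C\varepsilon$. Thus $h>\tau$, and Lemma A.2(ii) gives $m_{-u}\ge m_{-1}$. The function $g=1-\Phi_u'(m^2,\cdot)$ therefore lies in $[0,C\varepsilon]$ on the half-line $z\ge x_u(h-\tau)$. There the Landau–Kolmogorov inequality gives
$$
\|g'\|_\infty\le C\|g\|_\infty^{2/3}\|g'''\|_\infty^{1/3}\le C\varepsilon^{1/15},
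$$
which proves (A.7).

*Step 3: compactness.* We also have $\varrho\le1/\tau$. A sequence approaching the supremum therefore has $\tau$ bounded and $m$ bounded away from one. By Lemmas A.2 and A.3, the supremum is attained. Step 1 finishes the proof. ∎

**Lemma A.6.** *Fix $\eta>0$. With probability tending to one, for all $e,e'$ with $|m(e')|\le1-\eta$, there is a partition with the same volumes as $e'$ that differs from $e$ on at most $Cn|m(e)-m(e')|+o(n)$ nodes.*

*Proof.* Let $N_k$ be the number of nodes of degree $k$. Each degree has a unimodal law with largest atom $O(\lambda^{-1/2})$, so $\sum_k|\mathbb EN_k-\mathbb EN_{k+1}|=o(n)$. Two degrees share only one edge variable, so $I(d_i=k)$ and $I(d_j=k)$ have covariance $O(1/n)$. Hence $\operatorname{Var}N_k=O(n)$.

The values of $k$ within $J\sqrt\lambda$ of an expected degree contribute $O(J\sqrt{\lambda n})=o(n)$ to $\sum_k\mathbb E|N_k-\mathbb EN_k|$. The other values contribute $O(n/J^2)$. Thus $\sum_k|N_k-N_{k+1}|=o_P(n)$, and all but $o(n)$ nodes can be arranged in pairs whose degrees differ by exactly one.

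Also $\sum_i|d_i-\lambda\theta_i|=o_P(n\lambda)$. Call a node typical if $x_1\lambda/2\le d_i\le2x_M\lambda$. Reserve $2\lceil2x_M\lambda\rceil=o(n)$ pairs of typical nodes. Starting from $e$, split each reserved pair, putting the larger degree in group $+$ for exactly half of the pairs.

Now move other typical nodes, one at a time, until $O_+$ is within $2x_M\lambda$ of $O_+(e')$. There are enough such nodes because $|m(e')|\le1-\eta$, and the number of moves is as claimed. Swapping a reserved pair changes $O_+$ by one, and both directions are available. These swaps remove the remaining difference. ∎

**Proof of Theorem 3.1.** Take $s_1$ from Lemma A.5 and let $s<s_1$. Let $e^n$ be extremal, with $m(e^n)\to m$ and $r_1(e^n)\to r$. If $|m|=1$, then $D(e^n)\to0$. So assume $|m|<1$.

Since $e^TBe=L-4O_{+-}-(O_+-O_-)^2/L$, along a subsequence there is a sign $\iota$ such that $e^n$ maximizes $\iota\mathcal H$ among partitions with its volumes. Consider a maximizer in Theorem 4.1(c) for this sign and $b=0$. By part (d), its limiting class averages do not depend on $a$, so it has $r_1\to0$. Adjust its volumes by Lemma A.6 and apply Lemma A.1. This gives
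$$
\iota\mathcal H(e^n)\ge\mathcal G_m(0)-o(1).
$$
On the other hand, Theorem 4.1(c) and Lemma A.5, with $\tau=s_1r$, give
$$
\iota H(\bar e^n)\le\mathcal G_m(b^\tau)-\tau r+o(1)\le\mathcal G_m(0)-\tfrac12s_1r^2+o(1).
$$
By (4.1), these inequalities force $(s_1-s)r^2\le0$. Thus $r=0$ and $\iota H(\bar e^n)\to\mathcal G_m(0)$. Theorem 4.1(d) now shows that the limit of $m_{au}(e^n)$ does not depend on $a$. Hence $D(e^n)\to0$. ∎

**Proof of Theorem 5.1.** Use the notation of Lemma A.5, and consider any sequence of parameters and minimizers with $N\to\infty$. We must show $\limsup\varrho\le1$. Since $p_1x_1\to1$, the bound (A.7) is uniform in $N$, so we may assume that $m$ stays away from one. By (A.6), it is enough to prove $\varrho_2\to0$.

The bound $|\Phi'|\le1$ gives $\varrho_2\le T/(N\tau)$. Concavity of $\Phi'$ gives $\Phi''(z)\le1/z$ for $z>0$, so $\varrho_2\le2T/(Nh)$ when $h\ge2\tau$. We may therefore assume $h,\tau=O(1/N)$.

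The minimum values are bounded, so the minimizers $\gamma_N$ are uniformly bounded on compact subsets of $[0,1)$. By (A.1), $m_{\pm1}\to0$, and then (A.5) gives $m\to0$. The hubs contribute $O(N^{-3/2})$ to the functional, uniformly in $\gamma$. As in Lemma A.3, $\gamma_N$ converges along a subsequence to a minimizer $\gamma$ of the one-class problem with $v=1$ and $b=0$.

At every continuity point $t>0$ of $\gamma$, (A.1) gives
$$
\limsup\varrho_2\le CT\lim\big(\gamma_N(t)+(N(t-m^2))^{-1/2}\big)=CT\gamma(t).
$$
Let $t\downarrow0$ and use $\gamma(0)=0$ from Theorem 4.2. ∎

**Proof of Proposition 3.1.** We use the second moment argument of [4]. Condition only on $\theta$. Let $\mathcal L_c$ be the likelihood ratio of the network with labels $c$ against the model with $s=0$, and let $\mathcal L$ be its average over $c$. With $\xi_i=c_ic_i'$, independence of the edges gives
$$
\mathbb E_0\mathcal L_c\mathcal L_{c'}\le\exp\Big\{\frac{s^2}{2n}\Big(\sum_i\theta_i\xi_i\Big)^2+o(n)\Big\}.
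$$
Fix a degree class $I$, and let $\mathcal A$ be the event $|\sum_{i\in I}\xi_i|>\varepsilon n$. For independent uniform $c,c'$, this event has exponentially small probability. Since $s^2\mathbb E\theta^2<1$, the sub-Gaussian bound and Hölder's inequality give $\mathbb E[\mathbb E_0\mathcal L_c\mathcal L_{c'};\mathcal A]\to0$.

Now let $c$ be the truth and $c'$ a posterior draw. Splitting according to whether $\mathcal L<\delta$ gives $\mathbb P(\mathcal A)\le\delta+o(1)$ for every $\delta>0$. Thus $\Sigma=\mathbb E[c_Ic_I^T\mid A,\theta]$ satisfies $\mathbb E\|\Sigma\|_F^2=o(n^2)$. For every estimator,
$$
\mathbb E\Big(\sum_{i\in I}c_i\hat e_i\Big)^2\le n\,\mathbb E\|\Sigma\|_F=o(n^2),
$$
so $D(\hat e)\to0$ in probability. ∎
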